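\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Heterogeneous Differential Privacy\\ via Greedy Extension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a binary query on a graph of datasets in which every edge has its own privacy parameter, and suppose that a mechanism is prescribed on a set containing the boundary of the query. Torkamani, Ebrahimi, Sadeghi, D'Oliveira and M\'edard proved that one can decide in polynomial time whether a differentially private extension exists, and if so compute the unique optimal one. Their proof analyzes the bounds transmitted along paths. We give a shorter proof that examines only single edges. It rests on one observation: a private extension stays private when its accuracy at all unassigned datasets is raised to at least the smallest bound imposed by the assigned ones. This yields existence, optimality and the extendibility test together. It also lowers the running time bound from $\mathcal{O}(|V|^3|E|)$ to $\mathcal{O}(|V|+|E|\log|V|)$, and it applies to approximate privacy.
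\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{dwork} limits how much the output distribution of a mechanism may change between neighboring datasets. The limit is set by a parameter $\varepsilon$. Since some records are more sensitive than others, it is useful to let $\varepsilon$ vary \cite{personalized}, and one would then like the most accurate mechanism that respects all the resulting constraints.

For binary queries, the authors of \cite{colorings} posed this as an extension problem on the graph of datasets. The mechanism is fixed at the \emph{boundary}, where the true answer changes, and has to be completed optimally elsewhere. They gave an efficient solution for constant $\varepsilon$ and homogeneous boundary values. Torkamani \emph{et al.} \cite{hdp} removed both restrictions. Their proof has four stages. They determine the bound that a vertex induces along a path. They show that a Dijkstra-type search finds the strongest such bound. They define a compatibility condition on pairs of prescribed vertices. Finally, they verify that under this condition the strongest bounds form a private mechanism.

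The same authors later gave a streamlined treatment for constant $(\varepsilon,\delta)$ in \cite{optimal}. Its main theorems use one bounding function on all edges, so that induced bounds depend only on graph distance, much as in McShane's extension formula \cite{mcshane}. This is no longer the case when $\varepsilon$ varies. Other work treats larger output alphabets with homogeneous boundary values \cite{rainbow}, or the validity of multi-stage extensions under metric privacy \cite{liuqiu}. For the heterogeneous theorem, the only proof we know is that of \cite{hdp}.

This paper simplifies that proof in two ways. First, we replace induced bounds along paths by an \emph{exchange argument}, which turns any private extension into the output of a greedy algorithm without losing privacy or accuracy. Second, we need no compatibility condition. The algorithm completes the mechanism regardless of whether this can be done privately, and checks the result once at the end.

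Several ingredients are borrowed. The one-edge bound and the idea of growing the mechanism from its prescribed part are from \cite{colorings,hdp}. The selection rule is Dijkstra's \cite{dijkstra}, which Knuth \cite{knuth} extended to monotone functions that dominate their arguments. Truncation by a constant is a standard device for Lipschitz functions, and raising all unsettled vertices together is akin to the view of Dijkstra's algorithm as an ascent on feasible potentials \cite{murota}. Our contribution is to use such a truncation as the exchange step, where it settles feasibility and optimality at once. No result of these works is assumed.

Sections~\ref{sec:graphs} and~\ref{sec:hdp} set up utility and heterogeneous privacy. Section~\ref{sec:main} states the theorem and describes the algorithm, and Section~\ref{sec:proofs} gives the proofs.

\section{Mechanisms and Utility via Graphs}\label{sec:graphs}

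We work in the setting of \cite{hdp}. Datasets are the vertices of a finite, simple, connected graph $\mathcal{G}(V,E)$, and $u\sim v$ means that $u$ and $v$ are adjacent. The true answer to the query is given by $T:V\to\{1,2\}$.

\begin{definition}[Boundary set]
The set $\partial_T(\mathcal{G})$ consists of all $u\in V$ that have a neighbor $v$ with $T(v)\neq T(u)$.
\end{definition}

We identify a mechanism with the function $q:V\to[0,1]$ giving its probability of answering $1$. For any such function, total or partial, we write
\[
q_1=q,\qquad q_2=1-q .
\]
Thus $q_j(v)$ is the probability of answering $j$ at $v$, and specifying either $q_1(v)$ or $q_2(v)$ specifies $q(v)$. We call $q_{T(v)}(v)$ the \emph{accuracy} of $q$ at $v$.

\begin{definition}[Utility order]
We write $q\leq_T r$ if $q_{T(v)}(v)\leq r_{T(v)}(v)$ for all $v\in V$.
\end{definition}

This is a partial order on mechanisms.

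\section{Heterogeneous Privacy}\label{sec:hdp}

Each edge carries a parameter $\varepsilon(u,v)=\varepsilon(v,u)\geq0$.

\begin{definition}[Heterogeneous DP \cite{hdp}]
A mechanism $q$ is \emph{private on the edge} $\{u,v\}$ if, for both $j\in\{1,2\}$,
\begin{equation}\label{eq:dp}
q_j(v)\leq e^{\varepsilon(u,v)}q_j(u),\qquad q_j(u)\leq e^{\varepsilon(u,v)}q_j(v).
\end{equation}
It is $\varepsilon(\cdot)$-DP, or simply \emph{private}, if it is private on every edge.
\end{definition}

\begin{definition}[Optimal extension]
Let $S\subseteq V$ and $p:S\to[0,1]$. An \emph{extension} of $p$ is a mechanism that agrees with $p$ on $S$. A private extension $\tilde p$ is \emph{optimal} if $q\leq_T\tilde p$ for every private extension $q$ of $p$.
\end{definition}

\section{Main Results}\label{sec:main}

We prove the following statement, which is Theorem~1 of \cite{hdp}.

\begin{theorem}\label{thm:main}
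Given $\mathcal{G}$, $\varepsilon(\cdot)$, $T$ and $p:S\to[0,1]$ with $\partial_T(\mathcal{G})\subseteq S$, Algorithm~\ref{alg} decides in polynomial time whether $p$ has an $\varepsilon(\cdot)$-DP extension. If it has one, then it has a unique optimal one, and the algorithm returns it.
\end{theorem}

Running time is measured in arithmetic operations and comparisons, with the numbers $e^{\varepsilon(u,v)}$ given. Theorem~\ref{thm:time} also bounds the bit complexity.

\subsection{The One-Edge Bound}

For $u\sim v$ and $\alpha\in[0,1]$, put
\begin{equation}\label{eq:U}
U_{uv}(\alpha)=\min\left\{e^{\varepsilon(u,v)}\alpha,\ 1-e^{-\varepsilon(u,v)}(1-\alpha)\right\}.
\end{equation}
If an answer has probability $\alpha$ at $u$, then privacy caps its probability at $v$ by $U_{uv}(\alpha)$. Note that $U_{uv}=U_{vu}$.

\subsection{The Greedy Extension}

Every edge leaving $S$ caps the accuracy at its outer endpoint. Algorithm~\ref{alg} finds the smallest cap $m$, gives accuracy exactly $m$ to that endpoint, and repeats. Ties are broken by any fixed rule.

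The reason this works is that $m$ is a ceiling for the chosen vertex and a safe floor for \emph{all} unassigned vertices. Raising a private extension to this floor therefore makes it agree with the greedy choice. After the last step, it has become the greedy mechanism.

\begin{algorithm}[t]
\caption{Greedy extension}\label{alg}
\KwIn{$\mathcal{G}$, $\varepsilon(\cdot)$, $T$, and $p:S\to[0,1]$.}
\If{$S=\emptyset$}{\Return the mechanism that always answers $T$\;}
\While{$S\neq V$}{
Among all pairs $u\sim v$ with $u\in S$ and $v\notin S$, choose one minimizing $U_{uv}\big(p_{T(v)}(u)\big)$, and let $m$ be the minimum\;
Add $v$ to $S$ and set $p_{T(v)}(v)\gets m$\;
}
\eIf{$p$ is private on every edge}{\Return $p$\;}{\Return ``no $\varepsilon(\cdot)$-DP extension exists''\;}
\end{algorithm}

\section{Technical Statements and Proofs}\label{sec:proofs}

\subsection{A Single Edge}

\begin{lemma}\label{lem:edge}
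Let $u\sim v$.
\begin{enumerate}
\item[(a)] $U_{uv}$ is nondecreasing, and $\alpha\leq U_{uv}(\alpha)\leq1$ for $\alpha\in[0,1]$.
\item[(b)] Fix either $j\in\{1,2\}$. A mechanism $q$ is private on $\{u,v\}$ if and only if
\[
q_j(v)\leq U_{uv}(q_j(u))\quad\text{and}\quad q_j(u)\leq U_{uv}(q_j(v)).
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $c=e^{\varepsilon(u,v)}\geq1$. Both terms in \eqref{eq:U} increase with $\alpha$ and are at least $\alpha$, and the second is at most $1$. This gives (a). For (b), put $\alpha=q_j(u)$ and $\beta=q_j(v)$. The four inequalities \eqref{eq:dp} are $\beta\leq c\alpha$ and $1-\alpha\leq c(1-\beta)$, which together say $\beta\leq U_{uv}(\alpha)$, and the same two with $\alpha$ and $\beta$ exchanged.
\end{IEEEproof}

\subsection{A Single Step}

\begin{lemma}[Exchange]\label{lem:exchange}
Let $p:S\to[0,1]$, where $\partial_T(\mathcal{G})\subseteq S$ and $\emptyset\neq S\neq V$. Let $p'$ be obtained from $p$ by one pass through the loop of Algorithm~\ref{alg}. For every private extension $q$ of $p$, there is a private extension $r$ of $p'$ with $q\leq_T r$.
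\end{lemma}

\begin{IEEEproof}
Let $u$, $v$ and $m$ be chosen in this pass. Define $r=q$ on $S$, and
\[
r_{T(w)}(w)=\max\{q_{T(w)}(w),\,m\}\qquad\text{for } w\notin S .
\]
Then $q\leq_T r$. Since $q$ is private and $q(u)=p(u)$, Lemma~\ref{lem:edge}(b) gives $q_{T(v)}(v)\leq m$. Hence $r_{T(v)}(v)=m$, so $r$ extends $p'$.

It remains to show that $r$ is private. Edges inside $S$ are unaffected, so take any other edge. Its endpoints outside $S$ share a true answer $j$, because they are not boundary vertices. Thus $r_j\geq q_j$ at both endpoints. Name the endpoints $x,y$ in either order. By Lemma~\ref{lem:edge}(b), it suffices to show that
\[
r_j(y)\leq U_{xy}(r_j(x)).
\]
If $r_j(y)=q_j(y)$, then $r_j(y)\leq U_{xy}(q_j(x))\leq U_{xy}(r_j(x))$, since $q$ is private and $U_{xy}$ is nondecreasing. Otherwise $y\notin S$ and $r_j(y)=m$. If $x\in S$, then $m\leq U_{xy}(r_j(x))$ by the minimality of $m$. If $x\notin S$, then $m\leq r_j(x)\leq U_{xy}(r_j(x))$.
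\end{IEEEproof}

\subsection{The General Case}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Optimal extensions are unique because $\leq_T$ is antisymmetric. If $S=\emptyset$, then $T$ is constant, and always answering $T$ is private and optimal.

Let $S\neq\emptyset$. By connectivity, some edge leaves $S$ whenever $S\neq V$, and $m\in[0,1]$ by Lemma~\ref{lem:edge}(a). So the loop makes $k=|V\setminus S|$ passes and ends with an extension $\tilde p$ of $p$. Each pass and the final test need one scan of the edges, so the time is polynomial.

Let $q$ be any private extension of $p$. Applying Lemma~\ref{lem:exchange} to each pass in turn gives private mechanisms
\[
q=q^{(0)}\leq_T q^{(1)}\leq_T\cdots\leq_T q^{(k)},
\]
where $q^{(i)}$ extends the partial function held after $i$ passes. After $k$ passes that function is $\tilde p$, which is defined everywhere, so $q^{(k)}=\tilde p$. Therefore $\tilde p$ is private and $q\leq_T\tilde p$.

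Thus, if $p$ has a private extension, then $\tilde p$ passes the final test and is optimal. If $p$ has none, then $\tilde p$, being an extension of $p$, fails the test.
\end{IEEEproof}

The same argument covers the approximate privacy and the boundary-hitting sets of \cite{optimal}, now with parameters that depend on the edge.

\begin{corollary}
Let $\delta:E\to[0,1]$, and add $\delta(u,v)$ to the right-hand sides of \eqref{eq:dp}. Assume only that $S$ contains an endpoint of every edge $\{u,v\}$ with $T(u)\neq T(v)$. Then Theorem~\ref{thm:main} holds for this notion of privacy, with \eqref{eq:U} replaced by
\[
U_{uv}(\alpha)=\min\left\{1,\ c\alpha+\delta,\ 1-\frac{1-\alpha-\delta}{c}\right\},
\]
where $c=e^{\varepsilon(u,v)}$ and $\delta=\delta(u,v)$.
\end{corollary}

\begin{IEEEproof}
All three terms are nondecreasing and at least $\alpha$. For $\beta\in[0,1]$, the inequality $\beta\leq U_{uv}(\alpha)$ says that $\beta\leq c\alpha+\delta$ and $1-\alpha\leq c(1-\beta)+\delta$. So Lemma~\ref{lem:edge} still holds. The hypothesis $\partial_T(\mathcal{G})\subseteq S$ was used only to ensure that adjacent vertices outside $S$ have the same true answer. This is exactly the new hypothesis, and it persists as $S$ grows.
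\end{IEEEproof}

We close with a sharper running time for Theorem~\ref{thm:main}, which is not needed for the proof above. The bound obtained in \cite{hdp} is $\mathcal{O}(|V|^3|E|)$.

\begin{theorem}\label{thm:time}
Algorithm~\ref{alg} can be implemented with $\mathcal{O}(|V|+|E|\log|V|)$ operations. If the inputs $e^{\varepsilon(u,v)}$ and $p(u)$ are rationals with $L$-bit numerators and denominators, then all numbers computed have $\mathcal{O}(L|V|)$ bits.
\end{theorem}

\begin{IEEEproof}
The key $U_{uv}(p_{T(v)}(u))$ does not change once $u\in S$. Insert $(u,v)$ into a binary heap with this key when $u$ joins $S$, or at the start if $u$ is already in $S$. In each pass, extract minimum pairs until one with $v\notin S$ appears. Each ordered pair is inserted and extracted at most once, at cost $\mathcal{O}(\log|V|)$. The remaining work is $\mathcal{O}(|V|+|E|)$.

If $\alpha$ has denominator $d$ and $e^{\varepsilon(u,v)}=a/b$, then $1-\alpha$ has denominator $d$, and the two terms of \eqref{eq:U} have denominators dividing $bd$ and $ad$. So each pass adds at most $L$ bits to the largest stored denominator. There are fewer than $|V|$ passes, and every number computed is at most $2^L$ in absolute value.
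\end{IEEEproof}

\end{document}
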